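# An Augmented Lagrangian Method for Equality Constrained Optimization with Sixth-Order Infeasibility Detection

Claude

*Autonomous unpublished manuscript*

**Abstract** Armand and Tran (J Optim Theory Appl 181:197–215, 2019) proved quadratic convergence of an augmented Lagrangian method to an infeasible stationary point, provided that this point is nondegenerate and the constraint violation stays above a tolerance. We propose a method without such a tolerance. Nondegeneracy is replaced by a local error bound and a positive semidefinite Hessian of the violation, so the point may be nonisolated. Near such a point, an iteration evaluates the constraints with their Jacobian twice, and the individual constraint Hessians twice. Depending on a parameter, the Q-order is four if these Hessians are Lipschitz continuous, or six if the fourth derivatives are. We also prove two limits for deterministic methods with unlimited memory, when the dimension is unrestricted. If first- and second-order evaluations alternate, the guaranteed R-order cannot exceed $\sqrt6$ per pair of evaluations, so the order six is optimal. If each joint evaluation of the constraints and their Jacobian is followed only by a bounded number of Lagrangian Hessians, it cannot exceed two.

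**Keywords** Nonlinear optimization · Augmented Lagrangian method · Infeasibility detection · Local error bound · Optimal order of convergence

## 1 Introduction

A nonlinear optimization solver that fails to reach the feasible set should quickly return a stationary point of the constraint violation. Fast local convergence to such points was established by Byrd et al. [1] and Burke et al. [2] for SQP methods, and by Dai et al. [3] for an interior point method. The rates in these works are superlinear or quadratic.

Armand and Tran [4] obtained the corresponding result for a primal-dual augmented Lagrangian method, derived from [5]. Their main theorem [4, Theorem 5.1] gives a Q-order of up to two under three assumptions: the primal-dual sequence converges, the second derivatives are Lipschitz continuous, and the Hessian of the violation is positive definite at the limit. The first assumption requires the violation to remain above a prescribed tolerance. They leave open the design of a fast algorithm without this restriction.

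In this paper, we give such an algorithm and determine how fast the detection can be. In our main result, Theorem 5.1, it suffices that one iterate comes close to an infeasible stationary point with a positive semidefinite Hessian and a local error bound. The violation there may have any positive value.

Asymptotically, one of our iterations uses as many evaluations and factorizations as two iterations of [4], which together have order four. We recover this order under the smoothness assumed in [4]. We obtain order six if the constraints have Lipschitz fourth derivatives. Unlike [4], we use products of the individual constraint Hessians with a vector. Theorem 6.1 shows that, in high dimension, a bounded number of Lagrangian Hessians cannot replace this information, and that the order six cannot be improved.

The local step combines known ideas. The node $2/3$ is due to Jarratt [6]. Sixth-order compositions with two residuals and two Jacobians are known for *nonsingular* systems [7]; they improve on the order $1+\sqrt2$ per pair of evaluations of King [8] and Werner [9]. The analysis of Levenberg–Marquardt steps under an error bound goes back to [10,11], and Fan [12] obtained order $j+1$ with $j$ residuals and one Jacobian. See [13] for recent work on degenerate solutions. We show that three of the five residuals in Fan's sixth-order scheme can be replaced by Jarratt-type estimates, even at singular solutions. The globalization uses safeguarded multipliers [14] and a hybrid strategy in the spirit of [15].

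The bounds of Theorem 6.1 rely on a resisting oracle [16]. The idea of limiting the order by the available information is due to Woźniakowski [17]. Related lower bounds, such as [18,19], concern the complexity of convex minimization. We know of no published result that gives the constant $\sqrt6$ as a limit.

Section 2 fixes the notation and Sect. 3 states the algorithm. Its global and local behavior are analyzed in Sects. 4 and 5. Section 6 proves the limits on the order, and Sect. 7 concludes.

## 2 Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm and the norms it induces. We abbreviate $c(x_k)$ to $c_k$, and similarly for other functions. A function is $C^{q,1}$ near a point if its $q$th derivative exists and is Lipschitz continuous there. A sequence $x_k\to x^*$ has Q-order $t$ if $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^t)$. It has R-order $t$ if $\|x_k-x^*\|=O(\theta^{t^k})$ for some $\theta\in\,]0,1[$.

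## 3 Algorithm

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable. The problem is

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0. \tag{P}$$

Write $g=\nabla f$, $A=\nabla c\in\mathbb R^{n\times m}$, $w=(x,y)$ and $H(w)=\nabla^2f(x)+\sum_i y_i\nabla^2c_i(x)$. Define

$$F_0(x)=A(x)c(x),\qquad F_1(w)=\begin{pmatrix}g(x)+A(x)y\\ c(x)\end{pmatrix}.$$

Their Jacobians are the symmetric matrices

$$F_0'=C:=\sum_i c_i\nabla^2c_i+AA^\top,\qquad F_1'=\begin{pmatrix}H&A\\A^\top&0\end{pmatrix}.$$

The zeros of $F_1$ are the Karush–Kuhn–Tucker (KKT) pairs. A point $x$ is *infeasible stationary* if $F_0(x)=0$ and $c(x)\ne0$. A feasible $x$ is a *Fritz John point* if $y_0g(x)+A(x)y=0$ for some $(y_0,y)\neq0$.

The choice between the two systems is made anew at each iterate, by

$$\rho(x)=0\ \text{ if }\ \|A(x)c(x)\|<\|c(x)\|^2,\qquad \rho(x)=1\ \text{ otherwise}.$$

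In particular, $\rho$ vanishes near every infeasible stationary point. We set $v=x$ if $\rho(x)=0$ and $v=w$ if $\rho(x)=1$. The residual is $r(w)=\|F_{\rho(x)}(v)\|$. The following procedure computes a trial point when $r(w)>0$, using a fixed parameter $\omega\in\,]0,1]$.

**Procedure 1**

1. Set $F=F_{\rho(x)}$, $v^0=v$, $r=r(w)$, $J=F'(v^0)$ and $R=(J^2+rI)^{-1}J$. Compute $p=-RF(v^0)$ and $v^1=v^0+p$.
2. Let $d$ be the $x$-component of $\omega p$, and let $z=x+d$. Form the vector $\hat c$ and the columns of a matrix $\hat A$ by
$$\hat c_i=c_i(x)+\nabla c_i(x)^\top d+\tfrac12d^\top\nabla^2c_i(x)d,\qquad \hat A_i=\nabla c_i(x)+\tfrac12\big(\nabla^2c_i(x)+\nabla^2c_i(z)\big)d.$$
Let $\hat J$ be given by the formula for $F'(v^0+\omega p)$, with $\hat c,\hat A$ in place of $c(z),A(z)$. Set $B=J+(\hat J-J)/\omega$.
3. For $j=1,\dots,4$, compute $v^{j+1}=v^j-Re_j$, where
$$e_1=F(v^0)+\tfrac12(J+B)p,\qquad e_3=F(v^3),\qquad e_j=e_{j-1}+B(v^j-v^{j-1})\quad(j=2,4).$$
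4. Return $w^+=(v^5,y)$ if $\rho(x)=0$, and $w^+=v^5$ otherwise.

If the trial point is rejected, we approximately minimize the augmented Lagrangian $f+\lambda^\top c+\frac1{2\sigma}\|c\|^2$. Its stationarity conditions read

$$\Phi(w,\lambda,\sigma):=\begin{pmatrix}g(x)+A(x)y\\ c(x)+\sigma(\lambda-y)\end{pmatrix}=0.$$

**Algorithm 1**

0. Choose $w_0$, $\sigma_0>0$, $\eta_0>0$, $a,\tau\in\,]0,1[$, a nonempty bounded set $\Lambda\subset\mathbb R^m$ and positive numbers $\varepsilon_k\to0$. Set $k=0$.
1. Set $\rho_k=\rho(x_k)$ and $r_k=r(w_k)$. If $r_k=0$, stop.
2. If $F'_{\rho_k}(v_k)$ has at most $\rho_km$ eigenvalues below $-\sqrt{r_k}$, compute $w_k^+$ by Procedure 1. If moreover $r(w_k^+)\le ar_k$, set $(w_{k+1},\sigma_{k+1},\eta_{k+1})=(w_k^+,\sigma_k,\eta_k)$ and go to Step 5.
3. Choose $\lambda_k\in\Lambda$. By inner iterations, find $w_{k+1}$ with $\|\Phi(w_{k+1},\lambda_k,\sigma_k)\|\le\varepsilon_k$.
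4. If $\|c_{k+1}\|\le\eta_k$, set $(\sigma_{k+1},\eta_{k+1})=(\sigma_k,a\eta_k)$. Otherwise set $(\sigma_{k+1},\eta_{k+1})=(\tau\sigma_k,\eta_k)$.
5. Increase $k$ by one and return to Step 1.

A stop at Step 1 delivers a KKT pair or an infeasible stationary point. The eigenvalue test keeps the fast steps from converging to points of negative curvature. It requires one symmetric indefinite factorization.

An iteration accepted at Step 2 uses one further factorization, that of $J^2+rI$, and five solves. Values and first derivatives are evaluated at $v^0$ and $v^3$, and second derivatives at $x$ and $z$. The evaluation at $w^+$ is reused by the next iteration.

## 4 Global Convergence Analysis

As in [4], we assume throughout that the inner iterations terminate whenever they are called. Sufficient conditions for a line search implementation are given in [5].

**Theorem 4.1** *Suppose that Algorithm 1 generates an infinite sequence and that $\{(g_k,A_k)\}$ is bounded. Then $r_k\to0$. Every feasible limit point of $\{x_k\}$ is a Fritz John point, and every other limit point is infeasible stationary.*

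*Proof* Let $\mathcal K$ be the set of iterations at which Step 3 is executed. For $k\notin\mathcal K$ we have $r_{k+1}\le ar_k$. To prove $r_k\to0$, it therefore suffices to show that $r_{k+1}\to0$ along $\mathcal K$ when $\mathcal K$ is infinite.

If $\sigma_k$ is eventually constant, Step 4 gives $c_{k+1}\to0$ along $\mathcal K$. Otherwise $\sigma_k\to0$, and we apply at $w_{k+1}$ the identity, also used in [4],

$$Ac=A\big(c+\sigma_k(\lambda_k-y)\big)+\sigma_k(g+Ay)-\sigma_k(g+A\lambda_k).$$

In both cases, $A_{k+1}c_{k+1}\to0$ along $\mathcal K$. If $\rho_{k+1}=0$, the norm of this vector is $r_{k+1}$. If $\rho_{k+1}=1$, then $r_{k+1}\le\varepsilon_k+\|A_{k+1}c_{k+1}\|^{1/2}$. Hence $r_k\to0$.

Let $x_k\to\bar x$ along a subsequence on which $\rho_k$ is constant. If $\rho_k=1$, then $c(\bar x)=0$, and any limit point of $(1,y_k)/\|(1,y_k)\|$ is a Fritz John multiplier. If $\rho_k=0$, then $F_0(\bar x)=0$. If in addition $c(\bar x)=0$, the inequality $\|A_kc_k\|/\|c_k\|<\|c_k\|$ yields a unit vector $y$ with $A(\bar x)y=0$. Thus $\bar x$ is a Fritz John point. □

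## 5 Asymptotic Analysis

The infeasible case is studied under two assumptions.

**Assumption 1** *The point $x^*$ is infeasible stationary, $C(x^*)$ is positive semidefinite, and $\operatorname{dist}(x,F_0^{-1}(0))\le\kappa\|F_0(x)\|$ for some $\kappa>0$ and all $x$ near $x^*$.*

**Assumption 2** *The function $c$ is $C^{2,1}$ near $x^*$.*

Assumption 1 holds at an infeasible stationary point where $C$ is positive definite, which is the setting of [4]. It is strictly weaker. For example, $c(x)=(\|x\|^2-1,\|x\|^2-4)$ gives $F_0(x)=2(2\|x\|^2-5)x$, and the assumption holds on the whole sphere $\|x\|^2=5/2$.

The next three lemmas cover both systems. We fix $\rho\in\{0,1\}$ and a zero $v^*$ of $F=F_\rho$, and suppose that

$$\operatorname{dist}(v,F^{-1}(0))\le\kappa\|F(v)\|\quad\text{for all $v$ near } v^*. \tag{1}$$

By *the data* we mean $c$ if $\rho=0$, and $(f,c)$ if $\rho=1$. The data are supposed to be $C^{2,1}$, so $F'$ has a Lipschitz constant $L>0$ near $v^*$. Part (ii) of the first lemma is a form of the constant rank property of Behling and Iusem [20].

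**Lemma 5.1** *There is a neighborhood $V$ of $v^*$ such that, for all $v,\hat v\in V$:*

(i) $\|F(\hat v)\|\le2\kappa\|F'(v)F(\hat v)\|$;

(ii) *every eigenvalue $\mu$ of $F'(v)$ satisfies $|\mu|\le\kappa L\|F(v)\|$ or $|\mu|\ge1/(4\kappa)$;*

(iii) *the number of eigenvalues of $F'(v)$ below $-\|F(v)\|^{1/2}$ is at most the number of negative eigenvalues of $F'(v^*)$.*

*Proof* Choose $\delta>0$ with $6\kappa L\delta\le1$, such that (1) and the Lipschitz bound hold within distance $2\delta$ of $v^*$. Let $v,\hat v$ lie in the open ball of radius $\delta$ about $v^*$, and let $\bar v$ be a zero of $F$ nearest to $\hat v$. Then

$$F(\hat v)=F'(v)(\hat v-\bar v)+e,\qquad \|e\|\le3L\delta\|\hat v-\bar v\|\le\tfrac12\|F(\hat v)\|.$$

Take the scalar product with $F(\hat v)$. By the symmetry of $F'(v)$ and (1),

$$\tfrac12\|F(\hat v)\|^2\le\kappa\|F'(v)F(\hat v)\|\,\|F(\hat v)\|.$$

This proves (i) on that ball.

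Now let $\bar v$ be any zero in the ball, and let $\xi$ be a unit eigenvector of $F'(\bar v)$ with eigenvalue $\mu$. Apply (i) with $v=\bar v$ and $\hat v=\bar v+h\xi$, divide by $h>0$ and let $h\to0$. We get $|\mu|\le2\kappa\mu^2$, so $\mu=0$ or $|\mu|\ge1/(2\kappa)$.

If $\|v-v^*\|<\delta/2$ and $\bar v$ is a zero nearest to $v$, then

$$\|F'(v)-F'(\bar v)\|\le\min\{\kappa L\|F(v)\|,\,1/(12\kappa)\}.$$

Weyl's inequality gives (ii). Finally, shrink the neighborhood so that $\kappa L\|F(v)\|^{1/2}\le1$. By (ii), the eigenvalues counted in (iii) are at most $-1/(4\kappa)$. Since $\|F'(v)-F'(v^*)\|\le1/(12\kappa)$, Weyl's inequality gives (iii). □

In the next two lemmas, $v^0$ is sufficiently close to $v^*$, $r=\|F(v^0)\|>0$, and Procedure 1 is applied with this $F$. The implied constants do not depend on $v^0$.

**Lemma 5.2** *We have $\|R\|=O(1)$. If $\|v-v^0\|=O(r)$ and $\|e\|=O(r)$, then*

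$$\|F(v-Re)\|=O\big(r\|e\|+\|e-F(v)\|\big).$$

*Proof* The eigenvalues of $R$ are $\mu/(\mu^2+r)$, where $\mu$ is an eigenvalue of $J$. By Lemma 5.1-(ii), $\|R\|\le\max\{\kappa L,4\kappa\}$.

The vector $h=-Re$ satisfies $J(e+Jh)=-rh$. Moreover, $F(v+h)=F(v)+Jh+O(r\|h\|)$. Hence

$$JF(v+h)=J(F(v)-e)+O(r\|h\|),$$

and Lemma 5.1-(i) completes the proof. □

The order of the procedure will be

$$t=\begin{cases}6&\text{if $\omega=2/3$ and the data are $C^{4,1}$ near the solution},\\ 4&\text{if }\omega=1,\\ 3&\text{in all other cases.}\end{cases} \tag{2}$$

**Lemma 5.3** *We have $\|v^5-v^0\|=O(r)$ and $\|F(v^5)\|=O(r^t)$.*

*Proof* Lemma 5.2 gives $p=O(r)$ and $F(v^1)=O(r^2)$. We first show that

$$e_1-F(v^1)=O(r^\alpha),\qquad B-F'(v^1)=O(r^\beta), \tag{3}$$

where $(\alpha,\beta)=(4,2)$, $(2,2)$ and $(2,1)$ in the three cases of (2). Note that $t=\alpha+\beta$.

Put $\Psi(h)=F'(v^0+hp)$. Since $\hat c-c(z)=O(r^3)$ and $\hat A-A(z)=O(r^2)$, we have $\hat J=\Psi(\omega)+O(r^2)$. Thus $B-J=O(r)$, which gives (3) with $(\alpha,\beta)=(2,1)$. If $\omega=1$, then $B=\hat J$, and we may take $\beta=2$.

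In the first case of (2), the error of the trapezoidal rule gives $\hat A-A(z)=O(r^3)$, so $\hat J=\Psi(2/3)+O(r^3)$. Since $F'$ is $C^{2,1}$, we also have $\Psi(h)=J+h\Psi_1+h^2\Psi_2+O(r^3)$ on $[0,1]$, with $\Psi_i=O(r^i)$. Therefore

$$B=J+\Psi_1+\tfrac23\Psi_2+O(r^3)=\Psi(1)+O(r^2),\qquad \tfrac12(J+B)=\int_0^1\Psi(h)\,dh+O(r^3).$$

Multiplying the second relation by $p$ completes the proof of (3).

We now apply Lemma 5.2 four times. As $e_1=O(r^2)$, we get $v^2-v^1=O(r^2)$ and $F(v^2)=O(r^3+r^\alpha)$. By (3),

$$e_2-F(v^2)=O(r^\alpha+r^{\beta+2}+r^4)=O(r^\alpha).$$

Hence $e_2=O(r^3+r^\alpha)$, $v^3-v^2=O(r^2)$ and $F(v^3)=O(r^4+r^\alpha)=O(r^\alpha)$.

The residual $e_3$ is exact, so $v^4-v^3=O(r^\alpha)$ and $F(v^4)=O(r^{\alpha+1})$. Both $v^3$ and $v^4$ lie within $O(r^2)$ of $v^1$. Thus (3) gives $e_4-F(v^4)=O(r^{\alpha+\beta})$, and in particular $e_4=O(r^{\alpha+1})$. Finally,

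$$F(v^5)=O(r^{\alpha+2}+r^{\alpha+\beta})=O(r^t).$$

All five steps have length $O(r)$. □

The main result follows. It places no condition on the multipliers, on the penalty parameter or on the size of $\|c(x^*)\|>0$.

**Theorem 5.1** *Let Assumptions 1 and 2 hold, and let $t$ be given by (2), the data being $c$. There is a neighborhood $U$ of $x^*$ with the following property. If some iterate of Algorithm 1 lies in $U$, then no inner iteration is performed from then on. Either the algorithm stops at an infeasible stationary point, or $\{x_k\}$ converges to an infeasible stationary point $\bar x$ and*

$$\|x_{k+1}-\bar x\|=O(\|x_k-\bar x\|^t). \tag{4}$$

*In particular, if $x^*$ is a limit point of $\{x_k\}$, then the whole sequence converges to $x^*$ with Q-order $t$.*

*Proof* Let $F=F_0$. By Lemmas 5.1-(iii) and 5.3, there are $M,\delta>0$ such that the following holds whenever $\|x-x^*\|\le\delta$. First, $\rho(x)=0$. Second, if $r=\|F(x)\|>0$, then the eigenvalue test of Step 2 is passed and

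$$\|x^+-x\|\le Mr,\qquad \|F(x^+)\|\le Mr^t\le ar. \tag{5}$$

Define

$$U=\Big\{x:\ \|x-x^*\|+\tfrac{M}{1-a}\|F(x)\|<\delta\Big\}.$$

If $x\in U$, then (5) implies $x^+\in U$. Thus $\rho(x^+)=0$ and the trial point is accepted. By induction, all later iterates lie in $U$ and are produced by Step 2.

If the algorithm does not stop, the step lengths are summable by (5). The sequence then converges to a zero $\bar x$ of $F$ with $\rho(\bar x)=0$, which is an infeasible stationary point. Moreover,

$$\|x_{k+1}-\bar x\|\le\frac{Mr_{k+1}}{1-a}\le\frac{M^2r_k^t}{1-a}.$$

Since $r_k=\|F(x_k)-F(\bar x)\|=O(\|x_k-\bar x\|)$, we obtain (4). □

The pairs $(x_k,c_k)$, which correspond to the primal-dual iterates of [4], have the same Q-order because $c$ is locally Lipschitz continuous. The same rates hold in the feasible case.

**Theorem 5.2** *Let $w^*$ be a KKT pair at which $F_1$ satisfies (1). Suppose that $f,c$ are $C^{2,1}$ and $\rho=1$ near $x^*$, and that $H(w^*)$ is positive semidefinite on the null space of $A(x^*)^\top$. If some $w_k$ is close enough to $w^*$, then no inner iteration follows. Either the algorithm stops at a KKT pair, or $\{w_k\}$ converges to one with the Q-order $t$ of (2), the data being $(f,c)$.*

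*Proof* The quadratic form of $F_1'(w^*)$ is nonnegative on $\ker A(x^*)^\top\times\mathbb R^m$, a subspace of dimension at least $n$. Hence $F_1'(w^*)$ has at most $m$ negative eigenvalues. By Lemma 5.1-(iii), the test of Step 2 is passed near $w^*$. The proof of Theorem 5.1 now applies with $F_1$ and $w$ in place of $F_0$ and $x$. □

For $C^{2,1}$ data, these hypotheses follow from linear independence of the constraint gradients and second-order sufficiency. Indeed, $F_1'(w^*)$ is then nonsingular, and $\|Ac\|\ge\|c\|^2$ near $x^*$.

## 6 Optimality of the Rates

We take $f=0$ and consider deterministic methods that learn about $c$ in rounds. Each request may depend arbitrarily on all earlier answers. In round $k$, the method selects a *first-order point* $x_k$ and receives $c(x_k)$ and $A(x_k)$. For a fixed integer $s\ge1$, the round is completed in one of two ways.

- **Model I.** The method selects $s$ pairs $(z,y)$ in succession and receives $\sum_iy_i\nabla^2c_i(z)$ for each.
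- **Model II.** The method selects one *second-order point* $z$ and receives all the matrices $\nabla^2c_i(z)$. At any earlier time in the round, it may also request the value of $c$ at $s$ other points.

A method that stops is regarded as repeating its last point.

The algorithm of [4] belongs to Model I and has order two. An iteration of Algorithm 1 accepted at Step 2 consists of two rounds of Model II. Their first- and second-order points are $(x,z)$ and $(v^3,v^5)$, the Hessians at $v^5$ being stored for the next iteration. Order six therefore means R-order $\sqrt6$ per round. We set $t_0=2$ in Model I and $t_0=\sqrt6$ in Model II.

Fix an integer $q\ge2$. For a set $E$, define

$$|\psi|_E=\sum_{j=0}^q\frac1{j!}\sup_E\|D^j\psi\|.$$

By Leibniz's rule, $|\psi\phi|_E\le|\psi|_E|\phi|_E$. The difficult instances have the form

$$c(x)=(1,G(x)),\quad G(x)=x+\psi(x)\qquad\text{in Model I},$$

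$$c(x)=1+\tfrac12\|x\|^2+\psi(x),\quad G=\nabla c\qquad\text{in Model II},$$

with $|\psi|_{\mathbb R^n}\le1/4$. In both cases $\|G'-I\|\le1/2$, so $G$ has exactly one zero. It is the only infeasible stationary point. The matrix $C$ is positive definite there, as it equals $G'^\top G'$ or $c\nabla^2c$.

**Lemma 6.1** *Let $\|G'-I\|\le1/2$ on $\mathbb R^n$ and $G(\bar x)=-\delta\xi$, with $\delta>0$ and $\|\xi\|=1$. Then the zero $\bar x+h$ of $G$ satisfies $\|h\|\le2\delta$ and $\xi^\top h\ge\delta/5$.*

*Proof* We have $Mh=\delta\xi$ for a matrix $M$ with $\|M-I\|\le1/2$. Hence $2\delta/3\le\|h\|\le2\delta$ and $\delta\,\xi^\top h=h^\top Mh\ge\|h\|^2/2\ge2\delta^2/9$. □

The next lemma describes one *stage* of the construction, made of $N$ rounds.

**Lemma 6.2** *Let $N\ge1$ and $n=(2s+2)N+1$. For all sufficiently small $\Delta>0$, depending only on $N,s,q$, the following holds. Suppose that finitely many rounds have been answered with $\psi\in C^\infty$, where $|\psi|_{\mathbb R^n}\le1/8$. Suppose also that all requested points lie at distance at least $2\Delta$ from the zero $o$ of $G$.*

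*Then one can add to $\psi$ a $C^\infty$ function supported in $\mathbb B=\{x:\|x-o\|\le\Delta\}$, of norm at most $\Delta$, with two properties. The new zero $o'$ satisfies $\|o'-o\|\le\Delta/8$. After $N$ further rounds on the new instance, all requested points lie at distance at least $2\Delta'$ from $o'$, where $\Delta'=\Delta^{15qt_0^N}$.*

*Proof* Put $\epsilon=\Delta^q$ and $|\cdot|=|\cdot|_{\mathbb B}$. The implied constants depend only on $N,s,q$.

Fix a $C^\infty$ function $\chi_0$ equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. We use the two cutoffs $\chi_0((x-o)/\Delta)$ and $\chi_0(2(x-o)/\Delta)$, and $\chi$ denotes either of them. Both are supported in $\mathbb B$, equal $1$ within distance $\Delta/4$ of $o$, and have norm $O(\epsilon^{-1})$. At any given point, one of them has value $0$ or $1$ and zero gradient.

We modify $\psi$ by a succession of *moves* that preserve all answers already given. The method thus behaves as if it had been run on the final function. Let $\bar x$ always denote the current zero of $G$.

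A move uses a number $\delta>0$ and a smooth function $\Gamma$ supported in $\mathbb B$, with $\Gamma(\bar x)=1$. Choose a unit vector $\xi$ such that $\ell(x)=\xi^\top(x-\bar x)$ vanishes at all points requested in this stage, including the pending one. In Model I, we also require $(0,\xi)$ to be orthogonal to all vectors $y$ of this stage. These are fewer than $n$ linear conditions on $\xi$.

The move subtracts $\delta\Gamma\xi$ from $\psi$ in Model I, and $\delta\ell\Gamma$ in Model II. In both cases $G$ takes the value $-\delta\xi$ at the old zero. By Lemma 6.1, the zero moves by at most $2\delta$, and afterwards

$$\ell(\bar x)\ge\delta/5. \tag{6}$$

There will be at most $2N$ moves, each with $\delta\le\epsilon^6$ and $\delta|\Gamma|\le\epsilon$. Since $|\ell|\le2$, the total modification has norm at most $4N\epsilon\le\Delta$, and the zero moves by at most $\Delta/8$ in total. The points requested before this stage lie outside $\mathbb B$. Their answers are unchanged, and they remain at distance at least $2\Delta'$ from $\bar x$. From now on, we consider only the points of this stage.

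*Model I.* We maintain a number $u$ and a function $\Gamma$ with $|\Gamma|\le\epsilon^{5-u}$, such that $\Gamma$ and $\nabla\Gamma$ vanish at the first-order points already answered. Initially $u=10$ and $\Gamma=\chi$.

Before answering each first-order request, make a move with $\delta=\epsilon^{u-4}$. It preserves the first-order answers by the choice of $\Gamma$, and the Hessians by the choice of $\xi$. Then replace $\Gamma$ by $\chi\ell^2/\ell(\bar x)^2$. By (6), this function has norm $O(\epsilon^{7-2u})$, so we can replace $u$ by $2u$.

After round $N$, make one more move, with $u=10\cdot2^N$. Its function $\ell$ vanishes at all requested points and has a unit gradient, while $\ell(\bar x)\ge\epsilon^{u-4}/5\ge2\Delta'$. This proves the lemma in Model I.

*Model II.* Call a function *admissible* if it vanishes at the answered first-order points and its gradient vanishes at the answered second-order points. A move with an admissible $\Gamma$ preserves all answers, because $\ell$ vanishes at the requested points and

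$$\nabla(\ell\Gamma)=\Gamma\xi+\ell\nabla\Gamma,\qquad \nabla^2(\ell\Gamma)=\xi\nabla\Gamma^\top+\nabla\Gamma\,\xi^\top+\ell\nabla^2\Gamma.$$

At the start of each round we have numbers $u\ge10$, $b\ge5$ and smooth functions $\Gamma,Y$ with the following properties.

- (a) $\Gamma$ is admissible and supported in $\mathbb B$, $\Gamma(\bar x)=1$, and $|\Gamma|\le\epsilon^{5-u}$.
- (b) $Y$ vanishes at the second-order points, $Y(\bar x)=1$, and $|Y|\le\epsilon^{3-b}$.
- (c) The state has one of two types. In *type 1*, $2/5\le b/u\le1/2$. In *type 2*, $7/10\le b/u\le3/4$, the function $Y$ also vanishes at the first-order points, and $\|\nabla\Gamma(\bar x)\|\le\epsilon^{3-u/2}$.

Initially $(u,b)=(10,5)$, $\Gamma=\chi$ and $Y=1$.

When the first-order point $x$ is requested, make a move with $\Gamma$ and $\delta=\epsilon^{u-4}$, and call its affine function $\ell_1$. Since $u-b\ge2$, we still have $Y(\bar x)=1+O(\epsilon)$.

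When the second-order point $z$ is requested, use the admissible function $\chi\ell_1Y/(\ell_1Y)(\bar x)$, whose norm is $O(\epsilon^{6-u-b})$. Make a move with $\delta=\epsilon^{u+b-4}$, and call its affine function $\ell_2$. This move changes $\ell_1(\bar x)$ and $Y(\bar x)$ by factors $1+O(\epsilon)$.

Set $X=\ell_1/\ell_1(\bar x)$ and $Z=\ell_2/\ell_2(\bar x)$, and rescale $Y$ so that $Y(\bar x)=1$. Then

$$|X|=O(\epsilon^{4-u}),\qquad|Y|=O(\epsilon^{3-b}),\qquad|Z|=O(\epsilon^{4-u-b}). \tag{7}$$

The function $Z$ vanishes at all requested points. The function $X$ vanishes at $x$ and at the points of earlier rounds. Let $\alpha=X(z)$, $\beta=Y(z)$, and $\mu=\alpha/\beta$ if $\beta\ne0$.

We now construct the next state $(u',b',\Gamma',Y')$. For the norm bounds in (a) and (b), it suffices to obtain

$$|\Gamma'|=O(\epsilon^{6-u'}),\qquad|Y'|=O(\epsilon^{4-b'}), \tag{8}$$

since the spare factor $\epsilon$ absorbs the constants.

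*Case A: $|\beta-1|<1/10$ and $|\mu-1|<1/100$.* Set $Y'=Z$ and

$$(u',b')=(\max\{2u,u+2b\},\,u+b).$$

Choose $\chi$ with $\nabla\chi(z)=0$, and consider

$$\chi X\Big(2\alpha\big(2Y/\beta-Y^2/\beta^2\big)-X\Big).$$

The polynomial multiplying $\chi$ vanishes when $X=0$. As a function of $(X,Y)$, it is stationary at $(0,0)$ and at $(\alpha,\beta)$. The displayed function is therefore admissible. Its value at $\bar x$ is $2\alpha(1-(1-1/\beta)^2)-1\ge1/2$.

Divide it by this value to obtain $\Gamma'$. By (7), $|\Gamma'|=O(\epsilon^{7-u'})$, so (8) holds. Also $\|\nabla\Gamma'(\bar x)\|=O(|X|+|Y|)=O(\epsilon^{4-u'/2})$. The ratio $b'/u'$ lies in $[7/10,3/4]$ for both old types. The new state has type 2.

In the remaining cases the new state has type 1, with

$$(u',b')=(2u+b,u)\ \text{ from type 1},\qquad(u',b')=(4b,2b)\ \text{ from type 2}.$$

In both situations $u'\ge2u+b$, $b'\ge\max\{u,2b\}$ and $2/5\le b'/u'\le1/2$.

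*Case B: $\beta=0$ or $|\mu-1|\ge1/100$.* Set $Y'=Y$ if $\beta=0$, and $Y'=(X-\mu Y)/(1-\mu)$ otherwise. Then $Y'$ vanishes at all second-order points and $|Y'|=O(\epsilon^{4-u})$. The function $\Gamma'=\chi ZY'$ is admissible and has norm $O(\epsilon^{7-2u-b})$. Thus (8) holds.

*Case C: $\beta\neq0$, $|\mu-1|<1/100$ and $|\beta-1|\ge1/10$.* Set $Y'=Y(Y-\beta)/(1-\beta)$. It vanishes at all second-order points, and $|Y'|=O(\epsilon^{6-2b})$.

If the old state has type 1, then $2b\le u$, and $\Gamma'=\chi ZY'$ works as in Case B. Suppose from now on that it has type 2.

If $\|z-\bar x\|\ge\epsilon^{u/2}$, choose an affine function $S$ with $S(z)=0$, $S(\bar x)=1$ and $|S|=O(\epsilon^{-u/2})$. Then $\Gamma'=\chi XYS^2$ is admissible, with norm $O(\epsilon^{6-2u-b})$, and (8) holds.

It remains to treat $\|z-\bar x\|<\epsilon^{u/2}$. Choose $\chi$ with $\chi(x)\in\{0,1\}$ and put $P=\chi\,(Y')^2$. Then $P(\bar x)=1$ and $|P|=O(\epsilon^{11-4b})$. Since the old state has type 2, $P$ satisfies every condition of admissibility except possibly $P(x)=0$. There are three subcases.

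1. If $P(x)=0$, take $\Gamma'=P$.

2. If $0<P(x)\le4$, put $\gamma=Y(x)$ and $\theta=(\gamma-\beta)/(1-\beta)$, so that $P(x)=\gamma^2\theta^2$. We have $|\theta|\le2$ if $|\gamma|\ge1$, and $|\theta|=|1+(\gamma-1)/(1-\beta)|\le21$ otherwise. The function
$$P-\chi\,(\theta/\mu)^2(X-\mu Y)^2$$
is admissible: it vanishes at $x$, and $X-\mu Y$ vanishes at $z$ and at the earlier first- and second-order points. Its value at $\bar x$ is at least $1-(21/99)^2$, and its norm is $O(\epsilon^{11-4b}+\epsilon^{7-2u})$. Dividing by that value gives $\Gamma'$, and (8) holds because $2u\le4b$.

3. If $P(x)>4$, use the function $\Gamma$ from the start of the round and put $Q=\Gamma\,(2\Gamma(z)-\Gamma)$. It vanishes at the earlier first-order points. Its gradient $2(\Gamma(z)-\Gamma)\nabla\Gamma$ vanishes at all second-order points.

   Both $z$ and $\bar x$ lie within $O(\epsilon^{u/2})$ of the zero at the start of the round. Taylor's formula, (a) and (c) then give $\Gamma(z)=1+O(\epsilon^3)$ and $\Gamma(\bar x)=1+O(\epsilon^3)$. Hence $Q(\bar x)=1+O(\epsilon^3)$, $Q\le\Gamma(z)^2\le2$ everywhere, and $|Q|=O(\epsilon^{10-2u})$.

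   The number $\nu=Q(x)/P(x)$ is at most $1/2$. Thus $Q-\nu P$ is admissible, and its value at $\bar x$ is at least $(1+|\nu|)/4$. Dividing by this value gives $\Gamma'$ with $|\Gamma'|\le4\max\{|P|,|Q|\}$, and (8) holds.

This completes the construction of the next state. To control its growth, let $\Pi=u+b$ in type 1 and $\Pi=\sqrt6\,b$ in type 2. Since $17/7<\sqrt6$, property (c) gives $u+b\le\Pi$ in both types, together with the following bounds.

| Change of type | New value of $\Pi$ |
|---|---|
| $1\to1$ | $3u+b\le\frac{17}7(u+b)\le\sqrt6\,\Pi$ |
| $1\to2$ | $\sqrt6\,(u+b)=\sqrt6\,\Pi$ |
| $2\to1$ | $6b=\sqrt6\,\Pi$ |
| $2\to2$ | $\sqrt6\,(u+b)\le\sqrt6\,\Pi$ |

Initially $\Pi=15$, so $u+b\le15\cdot6^{N/2}$ in the last round. The last function $\ell_2$ vanishes at all requested points, and (6) gives $\ell_2(\bar x)\ge\epsilon^{u+b-4}/5\ge2\Delta'$. □

Chaining the stages produces a single problem on which the method is slow.

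**Theorem 6.1** *Let $s\ge1$ and $q\ge2$ be integers. Let $t>2$ in Model I, or $t>\sqrt6$ in Model II. There is a dimension $n$, depending only on $s,q,t$, such that for every deterministic method and every $\delta>0$ there is a $C^q$ function $c$ on $\mathbb R^n$ with the following properties.*

(i) *The constraints are infeasible, with $m=n+1$ in Model I and $m=1$ in Model II. There is exactly one infeasible stationary point $x^*$. It satisfies $\|x^*\|\le\delta$, and $C(x^*)$ is positive definite.*

(ii) *The first-order points $x_k$ of the method do not converge to $x^*$ with R-order $t$.*

*Proof* Choose $N$ such that $K:=15qt_0^N<t^N$, and take $n$ from Lemma 6.2. Start with $\psi=0$, $o_0=0$ and a sufficiently small $\Delta_0\le\min\{\delta,1/16\}$. Apply the lemma repeatedly, with radii $\Delta_j=\Delta_0^{K^j}$ and centers $o_j$. This is possible because $\sum_j\Delta_j\le2\Delta_0\le1/8$. The modifications form a series that converges in $C^q$.

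The corresponding balls $\mathbb B_j$ are nested. The ball $\mathbb B_j$ contains no point requested in the first $jN$ rounds, and all later modifications are supported in it. The limit instance therefore gives the same answers as the construction.

Its zero $x^*=\lim o_j$ belongs to every $\mathbb B_j$, which proves (i). Moreover,

$$\|x_{jN}-x^*\|\ge\Delta_j=\Delta_0^{K^j}\qquad(j\ge1).$$

Since $K<t^N$, this is incompatible with a bound $O(\theta^{t^{jN}})$ for any $\theta<1$. □

For $q\ge5$, these instances satisfy Assumption 1 and are $C^{4,1}$ near $x^*$. The case $t=6$ of Theorem 5.1 is thus the best guarantee that holds in all dimensions in Model II. No finite amount of additional smoothness improves it.

## 7 Conclusions

Fast infeasibility detection in an augmented Lagrangian method needs neither a feasibility tolerance nor an isolated limit. The best dimension-independent order depends on how second derivatives are supplied. It is two per round with a bounded number of Lagrangian Hessians, so the quadratic rate of [4] is optimal for the information used there. It is $\sqrt6$ per round with the individual constraint Hessians, and Algorithm 1 attains it for $C^{4,1}$ constraints.

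Theorem 6.1 concerns deterministic methods in the two stated models, and its dimension grows as $t$ approaches $t_0$. It does not exclude higher orders in a fixed dimension, or with other patterns of evaluations. We have not tested the algorithm numerically. Its practical benefit will depend on the cost of the products $\nabla^2c_i\,d$. The extension to inequality constraints remains to be studied.
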